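# A Short Equilibrium Proof for Networked Energy Sharing With Price Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Zhao, Low, and Wierman showed that price regulation gives a feasible network-constrained energy sharing market a generalized Nash equilibrium that solves a convex program. The equilibrium is unique under a tie-breaking rule assumed in their proof. This paper gives a short proof of that theorem. After any unilateral deviation from a bid at which the cleared price equals the regulator's reference price, the price of a network-free market lies between the two. This observation replaces parametric programming, differentiation of the market outcome, and dual variables. The proof also covers all differentiable convex costs and all nonempty closed convex sets of balanced trades. An example shows that the tie-breaking rule cannot be dropped. For quadratic costs, we further prove geometric convergence of the associated bidding algorithm under a weaker parameter condition.

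**Index Terms**—prosumers, energy sharing, generalized Nash equilibrium, price regulation, projection

## Nomenclature

| Symbol | Meaning |
|---|---|
| $I$, $a$ | Number of prosumers and market sensitivity. |
| $\sigma$ | The constant $1/(a(I-1))$. |
| $D_i$, $J_i$ | Required energy reduction and disutility of prosumer $i$. |
| $b_i$, $p_i$, $q_i$ | Its bid, production adjustment, and purchase. |
| $\lambda_i$, $r_i$, $\lambda_i^r$ | Its cleared, reference, and regulated prices. |
| $\Gamma_i$ | Its total cost. |
| $\mathcal Q$, $N(q)$ | Set of feasible trades and its normal cone at $q$. |

## I. Introduction

Prosumers with different marginal costs can gain by trading energy with each other. When they bid strategically over a network, however, congestion gives them market power, and the market may have no equilibrium or infinitely many. Chen, Zhao, Low, and Wierman [1] addressed this with a price regulation policy. Their main result, [1, Theorem 1], identifies the generalized Nash equilibrium (GNE) of the regulated market with the solution of a convex program.

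Characterizing an equilibrium by a convex program with modified costs is an established method in supply function bidding [2], [3]. It was applied to energy sharing without a network in [4], and convex costs with capacity limits were treated in [5]. Network constraints and the price regulation were introduced in [6], whose Proposition 3 is a forerunner of the theorem in [1].

The network creates the main difficulty. A prosumer who changes its bid may change the set of congested lines, so a first-order condition does not certify a best response. In [1], this is handled by decomposing the bid space into polyhedra, bounding a derivative on each, and following the prosumer's cost through several bid intervals. Here we compare two bids directly. The paper makes three contributions.

1) **A Short Proof of the Equilibrium Theorem.** We prove [1, Theorem 1] under the hypotheses used there, namely feasibility and, for uniqueness, a tie-breaking rule. The complete proof is in Appendices A and B. It applies unchanged to differentiable convex costs.

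2) **The Role of Tie-Breaking.** In [1], the tie-breaking rule appears in the proof of Lemma 4 but not in the statement of the theorem. We show that without it even the equilibrium production profile can fail to be unique.

3) **Convergence of the Bidding Algorithm.** For quadratic costs, we also give a short proof of [1, Theorem 2], with a geometric rate and a weaker condition on the market sensitivity.

Section II describes the mechanism, and Section III presents the equilibrium results. Section IV treats the bidding algorithm. Extensions and a comparison of proofs are in Sections V and VI, and Section VII concludes.

## II. The Regulated Energy Sharing Mechanism

This section recalls the model of [1].

### A. Market clearing

There are $I\ge2$ prosumers. Prosumer $i$ meets its requirement $D_i$ by producing $p_i$ and purchasing $q_i=D_i-p_i$, where a negative purchase is a sale. Its disutility is $J_i(p_i)=c_ip_i^2+d_ip_i$ with $c_i>0$. With line flow distribution factors $\pi_{il}$ and line limits $\tilde F_l,F_l$, the feasible trades form the set

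$$
\mathcal Q=\Big\{q\in\mathbb R^I:\ \sum_i q_i=0,\ \ -\tilde F_l\le\sum_i\pi_{il}q_i\le F_l\ \ \forall l\Big\}.
$$

**A1:** $\mathcal Q\neq\emptyset$.

Fix $a>0$. Given bids $b\in\mathbb R^I$, the platform chooses the price vector $\lambda(b)$ that minimizes $\|\lambda\|^2$ subject to $b-a\lambda\in\mathcal Q$, and allocates $q(b)=b-a\lambda(b)$. Thus $q(b)$ is the Euclidean projection of $b$ onto $\mathcal Q$.

Write $\lambda\in N(q)$ if $q\in\mathcal Q$ and $\lambda^T(y-q)\le0$ for all $y\in\mathcal Q$. We use one standard fact: a differentiable strongly convex function $f$ has exactly one minimizer on a nonempty closed convex set, and on $\mathcal Q$ this minimizer is characterized by $-\nabla f(q)\in N(q)$. Applied to $f(q)=\|q-b\|^2$, it gives

$$
(q,\lambda)=(q(b),\lambda(b))\iff b=q+a\lambda\ \text{ and }\ \lambda\in N(q). \tag{1}
$$

Adding two of the inequalities that define $N$ gives

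$$
\lambda\in N(q),\ \lambda'\in N(q')\ \Longrightarrow\ (\lambda'-\lambda)^T(q'-q)\ge0. \tag{2}
$$

### B. Price regulation

Let $\sigma=1/(a(I-1))$. The *reference price* of prosumer $i$ at purchase $x$ is

$$
r_i(x)=J_i'(D_i-x)-\sigma x. \tag{3}
$$

The regulated price $\lambda_i^r$ is $\max\{\lambda_i,r_i(q_i)\}$ if $q_i\ge0$, and $\min\{\lambda_i,r_i(q_i)\}$ otherwise. After eliminating $p_i=D_i-q_i$, the total cost of prosumer $i$ is

$$
\Gamma_i(b)=J_i(D_i-q_i)+\max\{\lambda_iq_i,\ r_i(q_i)\,q_i\}, \tag{4}
$$

where $q=q(b)$ and $\lambda=\lambda(b)$.

**Definition 1.** A pair $(p,b)$ is a *GNE* if $p=D-q(b)$ and, for every $i$, the bid $b_i$ minimizes $\Gamma_i(\cdot,b_{-i})$ over $\mathbb R$.

**Definition 2.** Given $b_{-i}$, a bid $b_i$ is *matching* if $\lambda_i(b)=r_i(q_i(b))$.

Under congestion, a whole interval of bids can have the same cost. The proof in [1, Appendix D] resolves such ties as follows.

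**T:** If some cost-minimizing bid of a prosumer is matching, the prosumer submits a matching bid.

Rule T only selects among optimal bids. It does not restrict the deviations allowed in Definition 1.

## III. Equilibrium of the Regulated Market

### A. Best response of a prosumer

**Lemma 1.** Suppose A1 holds, and fix $i$ and $b_{-i}$. There is exactly one matching bid $b_i$. For every $b'=(b_i',b_{-i})$, it satisfies

$$
\Gamma_i(b')\ge\Gamma_i(b)+\sigma\big(q_i(b')-q_i(b)\big)^2. \tag{5}
$$

Lemma 1 is proved in Appendix A.

*Economic intuition:* Without line limits, changing one's purchase by $\delta$ moves one's price by exactly $\sigma\delta$, and a matching bid is optimal against this linear price response. With line limits, the cleared price moves at least that far, while the reference price moves in the opposite direction. The prosumer is charged the less favorable of the two, so it does no better than it would against the linear response.

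### B. Existence and uniqueness

**Theorem 1** ([1, Theorem 1], with rule T made explicit). Suppose A1 holds. The problem

$$
\min_{p:\ D-p\in\mathcal Q}\ \sum_{i=1}^I\Big[J_i(p_i)+\frac{(D_i-p_i)^2}{2a(I-1)}\Big] \tag{6}
$$

has a unique solution $\bar p$. Define

$$
\bar\lambda_i=J_i'(\bar p_i)-\frac{D_i-\bar p_i}{a(I-1)},\qquad \bar b_i=D_i-\bar p_i+a\bar\lambda_i, \tag{7}
$$

where $J_i'(\bar p_i)=2c_i\bar p_i+d_i$. Then $(\bar p,\bar b)$ is a GNE, and its cleared and regulated prices both equal $\bar\lambda$. It obeys rule T and is the only GNE that does.

Theorem 1 is proved in Appendix B. No condition on the network topology or on the binding constraints is needed.

### C. Example illustrating the need for tie-breaking

**Example 1:** Four prosumers lie on the path 1–2–3–4. The flow from $l$ to $l+1$ is $f_l=-\sum_{j\le l}q_j$, and the limits on $|f_1|,|f_2|,|f_3|$ are $2,1,2$. Take $a=1$, $c_i=1/3$, $D_i=3$, and $d=(1,6,3,8)$. The vector of reference prices is then $r(q)=(3,8,5,10)-q$. For balanced trades,

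$$
\lambda^Tq=\sum_{l=1}^3 f_l\,(\lambda_{l+1}-\lambda_l). \tag{8}
$$

The trade $\bar q=(-2,1.5,-1.5,2)$ has flows $(2,0.5,2)$ and $r(\bar q)=(5,6.5,6.5,8)$. By (8), $r(\bar q)\in N(\bar q)$, which is the optimality condition for (6). The GNE of Theorem 1 therefore has $\bar p=(5,1.5,4.5,1)$.

Now consider $q=(-2,1,-1,2)$, for which $r(q)=(5,7,6,8)$. All three flows are at their upper limits, so by (8), $N(q)$ consists of the nondecreasing vectors. For any $s\in[0,1]$, (1) shows that the bids $b=(3+s,7,6,10)$ clear at $q$ with prices $(5+s,6,7,8)$. Consider these unilateral changes.

| Prosumer | New bid | Resulting prices | Its regulated price, before and after |
|---|---|---|---|
| 1 (seller) | 3 | $(5,6,7,8)$ | 5 |
| 2 (buyer) | 8 | $(5+s,7,7,8)$ | 7 |
| 3 (seller) | 5 | $(5+s,6,6,8)$ | 6 |
| 4 (buyer) | 10 | $(5+s,6,7,8)$ | 8 |

Each price vector is nondecreasing, so the trade remains $q$. Each new bid is matching and costs the same as the original bid. By Lemma 1, the original bids are best responses. Hence, without rule T, there is a continuum of GNEs with production $(5,2,4,1)\ne\bar p$. ∎

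**Remark on enforcing rule T.** Suppose the platform adds a fee $\varepsilon|\lambda_i-r_i(q_i)|$ to (4), with any $\varepsilon>0$. By Lemma 1, the matching bid becomes the only best response. The proof in Appendix B then shows that $(\bar p,\bar b)$ is the only GNE, with no tie-breaking assumption. No fee is paid at this equilibrium.

## IV. Convergence of the Bidding Algorithm

The algorithm of [1] starts from $b^{(1)}=\lambda^{(1)}=0$ and repeats the following steps for $k\ge1$.

1) **Platform update.** The price $\lambda^{(k+1)}$ minimizes $\|\lambda\|^2+\|\lambda-\lambda^{(k)}\|^2$ subject to $b^{(k)}-a\lambda\in\mathcal Q$.

2) **Prosumer update.** Each prosumer sets

$$
p_i^{(k+1)}=\frac{\lambda_i^{(k+1)}-d_i+\sigma D_i}{2c_i+\sigma},\qquad b_i^{(k+1)}=D_i-p_i^{(k+1)}+a\lambda_i^{(k+1)}. \tag{9}
$$

Convergence is proved in [1] for $a\ge\frac{I-2}{2(I-1)}\max_i 1/c_i$. That condition implies the following one.

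**A2:** $a>\dfrac{I-3}{4(I-1)}\max_i\dfrac1{c_i}$.

**Theorem 2.** For the quadratic costs of Section II, under A1 and A2, $(p^{(k)},b^{(k)},\lambda^{(k)})$ converges geometrically to $(\bar p,\bar b,\bar\lambda)$. If all $c_i$ are equal and $\sum_i\bar\lambda_i\ne0$, then A2 is also necessary for convergence to this point.

Theorem 2 is proved in Appendix C. As in [1], the proof combines monotonicity with a quadratic Lyapunov function. Geometric rates for related splitting methods are well known [7].

## V. Possible Extensions

1) **Convex costs.** Appendices A and B use only that each $J_i:\mathbb R\to\mathbb R$ is convex and differentiable, and hence has a continuous nondecreasing derivative. Lemma 1 and Theorem 1 therefore hold for all such costs, with $r_i$ defined by (3). This is part of an extension left open in [1, Section VI].

2) **Convex network models.** The same proofs allow $\mathcal Q$ to be any nonempty closed convex subset of $\{q:\sum_iq_i=0\}$. Losses, nonconvex AC constraints, and private capacity limits that the platform does not enforce are not covered.

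## VI. Comparison With Previous Work

We compare with Appendices D and E of the arXiv version of [1].

1) *Price impact.* Lemma 3 of [1] obtains $0\le\partial q_i/\partial b_i\le(I-1)/I$ from a theorem on parametric quadratic programs and two arguments by contradiction. Inequality (A.1) below is its finite-difference form. It follows in one line from (2), which is the standard monotonicity of normal cones.

2) *Best response.* The matching bid, and the idea of locating it by monotonicity, come from Lemma 4 of [1]. Its optimality is proved there by differentiating the cost on three bid intervals, with buyers and sellers treated separately. We replace that analysis by the intermediate price in Step 3 of Appendix A, which is the new ingredient. The slope $\sigma$ of this price is that of the network-free market in [4].

3) *Equilibrium.* Program (6) comes from [1], [4], [6]. In [1], two systems of Karush–Kuhn–Tucker conditions are converted into each other. Here, both are the single relation $r(q)\in N(q)$.

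## VII. Conclusion

The equilibrium theorem for the regulated sharing market rests on one comparison. After a deviation from a matching bid, the network-free price lies between the cleared price and the reference price. This gives global optimality of the matching bid without tracking congestion. Uniqueness then follows from strong convexity, under a tie-breaking rule that cannot be omitted.

## Appendix A: Proof of Lemma 1

*Step 1: Price impact.* Let $\Delta$ denote the change caused by altering $b_i$ alone. For $j\ne i$ we have $a\Delta\lambda_j=-\Delta q_j$, and balance gives $\sum_{j\ne i}\Delta q_j=-\Delta q_i$. By (2) and the Cauchy–Schwarz inequality,

$$
\Delta\lambda_i\,\Delta q_i\ \ge\ \frac1a\sum_{j\ne i}(\Delta q_j)^2\ \ge\ \sigma(\Delta q_i)^2. \tag{A.1}
$$

*Step 2: There is exactly one matching bid.* Let $\Delta b_i>0$. The numbers $\Delta q_i$ and $a\Delta\lambda_i$ sum to $\Delta b_i$, and by (A.1) they do not have opposite signs. Both therefore lie in $[0,\Delta b_i]$. So $h=\lambda_i-r_i(q_i)$ is continuous in $b_i$. Since $J_i'$ is nondecreasing and $a\sigma\le1$,

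$$
\Delta h\ge\Delta\lambda_i+\sigma\Delta q_i\ge\sigma\Delta b_i .
$$

Thus $h$ has exactly one zero.

*Step 3: The matching bid is optimal.* Let $b_i$ be matching, with outcome $(q_i,\lambda_i)$. Let another bid $b_i'$ give $(q_i',\lambda_i')$. Set

$$
\delta=q_i'-q_i,\qquad \mu=\lambda_i+\sigma\delta .
$$

If $\delta>0$, then (A.1) and the fact that $r_i$ is decreasing give

$$
r_i(q_i')\le r_i(q_i)=\lambda_i\le\mu\le\lambda_i'.
$$

If $\delta<0$, these inequalities are reversed, and if $\delta=0$, then $\mu=r_i(q_i')$. So $\mu$ always lies between $r_i(q_i')$ and $\lambda_i'$. The payment in (4) is therefore at least $\mu q_i'$, whatever the sign of $q_i'$.

Matching means that $J_i'(D_i-q_i)=\lambda_i+\sigma q_i$. By convexity of $J_i$,

$$
\begin{aligned}
\Gamma_i(b')&\ge J_i(D_i-q_i)-(\lambda_i+\sigma q_i)\delta+(\lambda_i+\sigma\delta)(q_i+\delta)\\
&=\Gamma_i(b)+\sigma\delta^2. \qquad\blacksquare
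\end{aligned}
$$

## Appendix B: Proof of Theorem 1

Write $r(q)=(r_i(q_i))_i$. By Lemma 1, $b$ gives a GNE obeying T if and only if every bid is matching, that is, $\lambda(b)=r(q(b))$. By (1), this holds if and only if

$$
b=q+a\,r(q)\quad\text{for some } q \text{ with } r(q)\in N(q),
$$

and in that case $q(b)=q$.

In the variable $q=D-p$, the objective of (6) is

$$
\Phi(q)=\sum_i\Big[J_i(D_i-q_i)+\frac\sigma2q_i^2\Big].
$$

It is strongly convex, and $-\nabla\Phi=r$. Hence $r(q)\in N(q)$ holds at exactly one point, the minimizer $\bar q=D-\bar p$. The unique GNE obeying T thus has $\bar b=\bar q+a\,r(\bar q)$, and its cleared and regulated prices both equal $r(\bar q)$. These are the formulas (7). ∎

## Appendix C: Proof of Theorem 2

Let $g_i=1/(a(2c_i+\sigma))>0$. Condition A2 is equivalent to $g_i<2$ for all $i$. Let $e^{(k)}=\lambda^{(k)}-\bar\lambda$. The equilibrium satisfies (9), so for $k\ge2$,

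$$
p_i^{(k)}-\bar p_i=ag_ie_i^{(k)},\qquad b_i^{(k)}-\bar b_i=a(1-g_i)e_i^{(k)}. \tag{C.1}
$$

Fix $k\ge2$, and write $u=e^{(k)}$, $v=e^{(k+1)}$, and $y=b^{(k)}-a\lambda^{(k+1)}$. Then

$$
y_i-\bar q_i=a\big((1-g_i)u_i-v_i\big). \tag{C.2}
$$

The optimality condition for the platform update is $2\lambda^{(k+1)}-\lambda^{(k)}\in N(y)$. Since $\bar\lambda\in N(\bar q)$, (2) gives

$$
\begin{aligned}
0&\ge4\sum_i(2v_i-u_i)\big(v_i-(1-g_i)u_i\big)\\
&=\sum_i\Big[2(1+g_i)(v_i^2-u_i^2)+g_i(u_i+v_i)^2+3(2-g_i)(u_i-v_i)^2\Big].
\end{aligned}
$$

Under A2, $\gamma=\min_i\min\{g_i,\,3(2-g_i)\}$ lies in $(0,3/2]$, and the last two terms in each bracket sum to at least $2\gamma u_i^2$. Put $V_k=\sum_i(1+g_i)(e_i^{(k)})^2$. Then

$$
V_{k+1}\le V_k-\gamma\|u\|^2\le(1-\gamma/3)V_k .
$$

Together with (C.1), this proves geometric convergence.

For necessity, let all $g_i$ equal $g$, and put $S_k=\sum_ie_i^{(k)}$. Both $y$ and $\bar q$ are balanced, so summing (C.2) gives $S_{k+1}=(1-g)S_k$ for $k\ge2$. Since $b^{(1)}=0$, balance also gives $\sum_i\lambda_i^{(2)}=0$, so $S_2=-\sum_i\bar\lambda_i\neq0$. If A2 fails, then $g\ge2$, and $S_k$ does not tend to zero. ∎
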